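\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathbf{A}}

\begin{document}

\title{Cubic and Hermite Spline Coded Computing with Reliable End Workers: Monotone Error Bounds and Worst-Case Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spline-based coded computing recovers function values by interpolating whichever worker results arrive in time. Its known error bounds leave two basic questions open. Can one more result increase the worst-case error? Which $S$ workers are the worst to lose? We answer both for the cubic decoder of Borah, Harshan and Lalitha, and for its extension to any degree $2m-1$ in which each worker also returns $m-2$ derivatives. The evaluation points are arbitrary. We assume exact arithmetic and that the two extreme workers respond. First, an additional result never increases the modulus of the error kernel at any pair of points. It divides the modulus by at least $m$ when it separates the two points, and this factor is sharp. Hence the worst-case error, under bounds on the $2m$-th derivative and on the two end values of the $m$-th derivative, is monotone at every point. Second, when the end terms vanish or are corrected, every straggler pattern that maximizes the uniform error under a bound on the $2m$-th derivative is one burst of consecutive workers. This gives the exact worst-case error in linear time, and its sharp asymptotics for Chebyshev points.
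\end{abstract}

\section{Introduction}

In coded computing, a master sends coded versions of its data to $N$ workers so that the computation can finish even when $S$ of them straggle. Lagrange coded computing \cite{lcc} recovers polynomial functions exactly. For other functions one settles for approximation. The worker results are then samples of a function $g$ of one real variable, and the master reconstructs $g$ from the samples that arrive. Berrut approximated coded computing (BACC) \cite{bacc} uses a rational interpolant, and the schemes of \cite{letcc,gcc} use smoothing splines. Borah, Harshan and Lalitha \cite{bscc} introduced B-spline assisted coded computing (BSCC), which uses the natural cubic spline whose knots are the evaluation points of the non-stragglers.

The main attraction of these schemes is that they have no recovery threshold. Accuracy is expected to improve with each result received, as stated in \cite{bscc,gcc}. The supporting theorems, however, are upper bounds in terms of $N$ and $S$. They do not show that a late result is worth using, and they do not identify the straggler patterns that a design must guard against.

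Neither question has an automatic answer. For functions of bounded energy $\int (g'')^2$, the natural cubic spline is an optimal decoder \cite{gw}, so more data cannot increase its worst-case error. But the accuracy claimed for BSCC concerns functions with a bounded \emph{fourth} derivative. For that class the optimal decoder in general uses different knots \cite{mrw}, and the argument does not apply. Moreover, a new knot reverses the sign of the influence that one side of it has on the other, and it is not evident that the reversed influence is smaller.

The closest earlier results are classical. Hall and Meyer \cite{hm} proved the sharp bound $\frac{5}{384}h^4\|g^{(4)}\|_\infty$ for cubic spline interpolation with largest gap $h$ and exact end conditions. The sign pattern of the cubic error kernel is that of a multi-span beam \cite{gk}. Geometric decay along a fixed knot sequence goes back to Birkhoff and de Boor \cite{bdb}, and for spline projections of all degrees it is due to Passenbrunner and Shadrin \cite{ps}. These results describe one knot sequence at a time. We need to compare different knot sequences, and we are not aware of earlier versions of the two comparisons below.

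\subsection{Contributions}

We study decoders of degree $p=2m-1$, for $m\ge2$, in which each worker returns a value and $m-2$ derivatives. The case $m=2$ is BSCC. Throughout, the evaluation points are arbitrary, arithmetic is exact, and the two extreme workers respond.

We first prove that the modulus of the error kernel is pointwise non-increasing in the set of non-stragglers. Each new worker between two points divides the kernel at those points by at least $m$, and this factor is sharp (Theorem~\ref{thm:mono}). Thus every result helps, or at least does no harm, at every query point and for every weighted bound on $g^{(2m)}$ (Corollary~\ref{cor:mono}).

We then determine the worst stragglers for the uniform error under a bound on $\|g^{(2m)}\|_\infty$, when the end terms of the error vanish or are corrected. Every worst pattern is a single burst, however unevenly the evaluation points are placed (Theorem~\ref{thm:burst}). A maximum over $\binom{N-2}{S}$ patterns therefore becomes an explicit computation of linear size (Corollary~\ref{cor:exact}). For Chebyshev points we obtain its sharp asymptotic value, together with a bound that includes the end terms (Corollary~\ref{cor:cheb}).

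We do not settle either question for splines of degree five or more built from function values alone (see Section~\ref{sec:future}).

\section{Preliminaries on Splines}
\label{sec:prelim}

Fix $m\ge2$ and put $p=2m-1$. Let $\F=\{a=t_0<t_1<\dots<t_M=b\}$ be a set of knots. We call $[t_{j-1},t_j]$ the $j$-th \emph{gap} and write $h_j$ for its length. A function \emph{vanishes to order $r$} at a point if its derivatives of orders $0,\dots,r-1$ are zero there.

\begin{definition}
\label{def:T}
The spline $T_\F g$ is the function $s\in C^m[a,b]$ that is a polynomial of degree at most $p$ on each gap, such that $g-s$ vanishes to order $m-1$ at every knot and $s^{(m)}(a)=s^{(m)}(b)=0$. The \emph{end-corrected} spline uses instead the conditions $s^{(m)}(a)=g^{(m)}(a)$ and $s^{(m)}(b)=g^{(m)}(b)$.
\end{definition}

For $m=2$, $T_\F g$ is the natural cubic spline. For larger $m$ it is a classical spline with multiple knots \cite{anw}.

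\begin{definition}
Let $H_\F$ be the space of functions in the Sobolev space $W^{m,2}[a,b]$ that vanish to order $m-1$ at every knot, with inner product $\langle v,w\rangle=\int_a^b v^{(m)}w^{(m)}$. The \emph{error kernel} $G_\F(z,y)$ is the reproducing kernel of $H_\F$.
\end{definition}

The inner product is definite, because a polynomial of degree less than $m$ with $2(m-1)$ zeros is zero.

Three objects describe $G_\F$. The first is the Green function $C_\ell$ of $(-1)^m d^{2m}/dz^{2m}$ on $[0,\ell]$, for functions vanishing to order $m$ at both ends. It is symmetric, and Boggio's formula \cite{boggio} in dimension one reads
\begin{equation}
\label{eq:boggio}
C_\ell(z,y)=\frac{1}{((m-1)!)^2}\int_0^{z(1-y/\ell)}v^{m-1}(v+y-z)^{m-1}\,dv,\qquad 0\le z\le y\le \ell .
\end{equation}
Let $C_\F(z,y)$ be the translate of $C_{h_j}$ when $z$ and $y$ both lie in the $j$-th gap, and zero when they share no gap.

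The second is a family of non-negative shape functions $\phi_0,\dots,\phi_M$. On the $j$-th gap, with $t=(z-t_{j-1})/h_j$, set
\[
\phi_{j-1}(z)=h_j^{m-1}t^{m-1}(1-t)^m,\qquad \phi_{j}(z)=h_j^{m-1}t^{m}(1-t)^{m-1},
\]
and let the other shape functions be zero there.

The third is the symmetric tridiagonal matrix $\A$, indexed by $0,\dots,M$, with
\begin{equation}
\label{eq:A}
\theta^{T}\A\theta=\sum_{j=1}^{M}\frac{m\theta_{j-1}^2-2\theta_{j-1}\theta_j+m\theta_j^2}{h_j}.
\end{equation}
It is strictly diagonally dominant with negative entries next to the diagonal, so all entries of $\A^{-1}$ are positive.

\begin{proposition}
\label{prop:kernel}
Both splines of Definition~\ref{def:T} exist, are unique, and are obtained from one tridiagonal system. Let $\gamma=m!\,(m-1)!$, and let $\varepsilon(z)=(-1)^{(m-1)j}$ on the $j$-th gap. Then
\begin{equation}
\label{eq:kernel}
\varepsilon(z)\varepsilon(y)G_\F(z,y)=|G_\F(z,y)|=C_\F(z,y)+\frac1\gamma\sum_{i,k}\phi_i(z)(\A^{-1})_{ik}\,\phi_k(y).
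\end{equation}
For $y\notin\F$, the $m$-th derivative of $G_\F(\cdot,y)$ is continuous and is zero at $a$ and $b$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

Gaussian elimination from the right end produces numbers $\kappa_j$ and $\lambda_j$ that summarize the knots from $t_j$ onwards. Put $\kappa_M=\lambda_M=0$. For $j<M$, with $h=h_{j+1}$, put
\begin{equation}
\label{eq:rec}
c_j=\frac{1}{m+h\kappa_{j+1}}\in\Big(0,\frac1m\Big],\qquad
\kappa_j=\frac{m-c_j}{h},\qquad
\lambda_j=h^m+c_j\,(h^m+\lambda_{j+1}).
\end{equation}
The mirror-image recursion from the left end defines $\kappa_j^-$ and $\lambda_j^-$.

\section{Spline Assisted Coded Computing}
\label{sec:scheme}

\subsection{Encoding and Distribution of Shares}

We follow the setting of \cite{bscc}. The master holds $\mathbf{X}_0,\dots,\mathbf{X}_{K-1}$ and wants the values $f(\mathbf{X}_k)$. It chooses a smooth curve $u$ with $u(\beta_k)=\mathbf{X}_k$, for example a Lagrange or Berrut interpolant. It also chooses evaluation points $a=\alpha_0<\dots<\alpha_{N-1}=b$ such that every $\beta_k$ lies in $[a,b]$. Worker $i$ receives $u(\alpha_i),\dots,u^{(m-2)}(\alpha_i)$.

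\subsection{Computation at the Workers}

Let $g=f\circ u$. Worker $i$ returns $g(\alpha_i),\dots,g^{(m-2)}(\alpha_i)$, which it can compute by the chain rule. For $m=2$ it only evaluates $f$ at its share. We assume that workers $0$ and $N-1$ respond; the master can ensure this by processing these two shares itself. Let $\F$ be the set of evaluation points of the non-stragglers.

\subsection{Function Reconstruction}

The master outputs $T_\F g(\beta_k)$ as its estimate of $f(\mathbf{X}_k)$. It decodes entry by entry, so we take $g$ to be scalar. For fixed $m$, building the spline takes $\mathcal{O}(N)$ operations. We assume that $g^{(2m-1)}$ is absolutely continuous.

\begin{proposition}
\label{prop:error}
For every $z\in[a,b]$,
\begin{equation}
\label{eq:error}
g(z)-T_\F g(z)=(-1)^m\int_a^b G_\F(z,y)\,g^{(2m)}(y)\,dy+\Big[\,\partial_y^{m-1}G_\F(z,y)\,g^{(m)}(y)\Big]_{y=a}^{y=b}.
\end{equation}
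For the end-corrected spline, the same formula holds without the bracket.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

We call the two terms in the bracket the \emph{end terms}.

\section{Error Bounds under Stragglers}
\label{sec:results}

\subsection{The Effect of Additional Workers}

\begin{theorem}
\label{thm:mono}
Let $m\ge2$ and let $\{a,b\}\subseteq\F\subseteq\F'$ be finite subsets of $[a,b]$. For all $z,y\in[a,b]$,
\[
|G_{\F'}(z,y)|\le m^{-d}\,|G_\F(z,y)|,
\]
where $d$ is the number of points of $\F'\setminus\F$ strictly between $z$ and $y$. The base $m$ cannot be replaced by a larger number.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

The inclusion $H_{\F'}\subseteq H_\F$ gives this inequality only for $z=y$. Off the diagonal, the proof compares the two kernels coefficient by coefficient in a Bernstein basis.

Given an integrable weight $w\ge0$ and numbers $w_a,w_b\ge0$, let $E_\F(z)$ be the supremum of $|g(z)-T_\F g(z)|$ over all $g$ with
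\[
|g^{(2m)}|\le w \ \text{ a.e.},\qquad |g^{(m)}(a)|\le w_a,\qquad |g^{(m)}(b)|\le w_b .
\]

\begin{corollary}
\label{cor:mono}
If $\{a,b\}\subseteq\F\subseteq\F'$, then $E_{\F'}(z)\le E_\F(z)$ for every $z\in[a,b]$ and every choice of $w,w_a,w_b$.
\end{corollary}
\begin{proof}
Adding a polynomial of degree $m+1\le p$ to $g$ sets $g^{(m)}(a)$ and $g^{(m)}(b)$ to any values without changing $g^{(2m)}$. So the three terms of \eqref{eq:error} can be maximized independently, and
\[
E_\F(z)=\int_a^b|G_\F(z,y)|\,w(y)\,dy+w_a|\partial_y^{m-1}G_\F(z,a)|+w_b|\partial_y^{m-1}G_\F(z,b)| .
\]
Theorem~\ref{thm:mono} compares the integrands. Dividing its inequality by $(y-a)^{m-1}$ and letting $y\to a$ compares the second terms. The third terms are compared in the same way.
\end{proof}

Thus the exact worst-case error of each output never increases as results arrive, whatever their order. The statement concerns the worst case over the class; the error for one particular $g$ may still fluctuate.

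\subsection{The Worst Straggler Patterns}

Define
\[
P_\F(z)=\int_a^b|G_\F(z,y)|\,dy,\qquad W(\F)=\max_{z\in[a,b]}P_\F(z).
\]
By Proposition~\ref{prop:error}, $W(\F)$ is the exact worst-case uniform error of the end-corrected spline over $\|g^{(2m)}\|_\infty\le1$. It is also that of $T_\F$ when, in addition, $g^{(m)}(a)=g^{(m)}(b)=0$. Let $W_S$ be the maximum of $W(\F)$ over all choices of $S$ stragglers among workers $1,\dots,N-2$. By Theorem~\ref{thm:mono}, allowing at most $S$ stragglers gives the same value.

\begin{theorem}
\label{thm:burst}
Let $m\ge2$, let $\alpha_0<\dots<\alpha_{N-1}$ be arbitrary, and let $1\le S\le N-2$. If a set of $S$ stragglers among workers $1,\dots,N-2$ attains $W_S$, then it consists of consecutive workers, and $P_\F$ attains its maximum only in the gap that they leave.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:burst}.
\end{proof}

The proof is an exchange argument. Take the gap in which the error is largest. If some straggler lies outside it, restore that straggler and remove the endpoint of the gap on the same side. We show that this strictly increases the error.

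\begin{corollary}
\label{cor:exact}
In the setting of Theorem~\ref{thm:burst}, compute $\kappa_i,\lambda_i,\kappa_i^-,\lambda_i^-$ from \eqref{eq:rec} for the full set of evaluation points. For $0\le i\le N-S-2$, put $k=i+S+1$ and $\ell=\alpha_k-\alpha_i$, and let $\theta,\theta'$ solve
\[
(m+\ell\kappa_i^-)\,\theta-\theta'=\ell(\ell^m+\lambda_i^-),\qquad
(m+\ell\kappa_k)\,\theta'-\theta=\ell(\ell^m+\lambda_k).
\]
Then
\[
W_S=\frac{1}{(2m)!}\,\max_i\ \max_{0\le t\le1}\ \big(\ell\,t(1-t)\big)^{m-1}\Big(\ell^{m+1}t(1-t)+(1-t)\theta+t\theta'\Big).
\]
For fixed $m$, this takes $\mathcal{O}(N)$ arithmetic operations and the solution of $N-S-1$ cubic equations.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\subsection{Comparison with the Known Bounds}

\begin{corollary}
\label{cor:cheb}
Let $\alpha_i=-\cos\frac{i\pi}{N-1}$ and $\sigma=\sin\frac{(S+1)\pi}{2(N-1)}$. For every set of $S$ stragglers among workers $1,\dots,N-2$,
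\begin{equation}
\label{eq:cheb}
\|g-T_\F g\|_\infty\le\sigma^{2m}\left(\frac{m+3}{(m-1)\,(2m)!}\,\|g^{(2m)}\|_\infty+B_m\big(|g^{(m)}(-1)|+|g^{(m)}(1)|\big)\right),
\end{equation}
where $B_m$ depends only on $m$ and $B_2=3/4$. Moreover, for fixed $m$, as $S\to\infty$ and $S/N\to0$,
\[
W_S=\frac{1+o(1)}{(2m)!}\Big(\frac{\pi S}{2N}\Big)^{2m}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

For Chebyshev points and $0<S\ll N$, the bounds reported in \cite{bscc} are $\mathcal{O}(S^3/N)$ for BACC and $\mathcal{O}(S^5/N^2)$ for BSCC. With $m=2$ and reliable end workers, Corollary~\ref{cor:cheb} gives $\mathcal{O}(S^4/N^4)$. In that case the first term of \eqref{eq:cheb} is the Hall--Meyer bound, and Theorem~\ref{thm:burst} shows that it asymptotically overestimates $W_S$ by a factor of five.

The end terms cannot be omitted for the natural spline, although they do not appear in \cite[Corollary~1]{bscc}. The function $g(z)=z^2$ has zero fourth derivative and is not reproduced.

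\section{Future Work}
\label{sec:future}

For $m\ge3$, our decoders need derivatives from the workers. If workers return values only, spline interpolation of degree $2m-1$ leads to a wider banded system, and our proofs do not apply. We conjecture that the inequality of Theorem~\ref{thm:mono} then holds with $(1-1/m)^d$ in place of $m^{-d}$, but we have proved this only for $m=2$. It also remains to find the worst patterns when the end workers may straggle or the results are noisy.

\appendix

\subsection{Proofs of Propositions~\ref{prop:kernel} and~\ref{prop:error}}
\label{app:prelim}

Let $s\in C^{m-1}[a,b]$ be a polynomial of degree at most $p$ on each gap. Let $J_j(s)$ be the jump of $s^{(m)}$ at $t_j$, where $s^{(m)}$ is extended by zero outside $[a,b]$. Integration by parts on each gap gives
\begin{equation}
\label{eq:parts}
\langle s,v\rangle=-\sum_{j=0}^M J_j(s)\,v^{(m-1)}(t_j),\qquad v\in H_\F .
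\end{equation}

Near $t_j$ we have $\phi_j(z)=|z-t_j|^{m-1}+\mathcal{O}(|z-t_j|^m)$, and $\phi_j$ vanishes to order $m$ at every other knot. Hence $\varepsilon\phi_j\in H_\F$. By \eqref{eq:parts}, $H_\F$ is the orthogonal sum of the span of these functions and the subspace of functions vanishing to order $m$ at every knot. The reproducing kernel of that subspace is $C_\F$.

For $u_1=t^{m-1}(1-t)^m$ and $u_2=t^m(1-t)^{m-1}$, integration by parts on $[0,1]$ gives
\[
\int_0^1\big(u_1^{(m)}\big)^2=-u_1^{(m)}(0)\,u_1^{(m-1)}(0)=m\gamma,\qquad
\int_0^1u_2^{(m)}u_1^{(m)}=-u_2^{(m)}(0)\,u_1^{(m-1)}(0)=-\gamma .
\]
By symmetry and scaling, the Gram matrix of the functions $\varepsilon\phi_j$ is $\gamma\A$. This proves \eqref{eq:kernel}, since all terms on its right side are non-negative.

For $s=G_\F(\cdot,y)$ with $y\notin\F$, formula \eqref{eq:parts} holds with the extra term $v(y)$, which comes from the singularity of $C_\F(\cdot,y)$. Since $\langle s,v\rangle=v(y)$, all jumps $J_j(s)$ are zero. At $y$ itself, $s$ has $2m-2\ge m$ continuous derivatives.

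A function $s$ as in \eqref{eq:parts} that matches the data is determined up to adding a combination of the $\varepsilon\phi_j$, by two-point Hermite interpolation on each gap. Definition~\ref{def:T} prescribes its jumps $J_j(s)$, and hence the products $\langle s,\varepsilon\phi_j\rangle$. This is a linear system with the invertible tridiagonal matrix $\gamma\A$. Proposition~\ref{prop:kernel} follows.

For either spline $s$ we have $g-s\in H_\F$, so $g(z)-s(z)=\langle g-s,G_\F(z,\cdot)\rangle$. Integration by parts shows that $\langle g,G_\F(z,\cdot)\rangle$ is the right side of \eqref{eq:error}. By \eqref{eq:parts}, $\langle s,G_\F(z,\cdot)\rangle$ is zero for $s=T_\F g$, and equals the bracket for the end-corrected spline. This proves Proposition~\ref{prop:error}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mono}}
\label{app:mono}

It suffices to add one point, so let $\F'=\F\cup\{\alpha\}$ and write $G=G_\F$ and $G'=G_{\F'}$. An affine change of variable multiplies both kernels by the same constant. We may therefore assume that the gap of $\F$ containing $\alpha$ is $[t_j,t_{j+1}]=[0,1]$. We normalize $\varepsilon$ to equal $1$ on this gap. By continuity, we may take $z,y\notin\F'$.

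\emph{Step 1: Bernstein coefficients.} We use the bases
\[
b_i(z)=z^i(\alpha-z)^{p-i}\ \text{ on }[0,\alpha],\qquad
\tilde b_i(y)=(1-y)^i(y-\alpha)^{p-i}\ \text{ on }[\alpha,1],\qquad 0\le i\le p,
\]
and their products on the rectangles $[0,\alpha]\times[\alpha,1]$ and $[0,\alpha]^2$. Consider a product of $p$ factors, each affine in $z$ and in $y$ separately and non-negative at the four corners of the rectangle. Multiplying out shows that it has non-negative coefficients. In particular, the sum over shape functions in \eqref{eq:kernel} for $G$ has non-negative coefficients on both rectangles.

\emph{Step 2: the part to the left of the gap.} Call $v\in C^m[a,\alpha]$ \emph{left-null} if it is piecewise polynomial of degree at most $p$ with breakpoints in $\F$, vanishes to order $m-1$ at $t_0,\dots,t_j$, and satisfies $v^{(m)}(a)=0$.

On $[a,0]$ such a function equals $\sum_{i\le j}\theta_i\varepsilon\phi_i$. By \eqref{eq:parts}, rows $0,\dots,j-1$ of $\A\theta=0$ hold, and they determine $\theta_0,\dots,\theta_{j-1}$ from $\theta_j$. Hence there is a function $U$, independent of $v$, with
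\begin{equation}
\label{eq:U}
v(z)=U(z)\,v^{(m-1)}(0),\qquad a\le z\le0 .
\end{equation}
In particular $v^{(m)}(0)$ is a fixed multiple of $v^{(m-1)}(0)$; if $a=0$, the multiple is zero. Writing $v=\sum_{i\ge m-1}v_ib_i$ on $[0,\alpha]$, this says that
\begin{equation}
\label{eq:mu}
v_m=\mu\,v_{m-1}
\end{equation}
for a constant $\mu$ independent of $v$. The mirror-image statements hold on $[\alpha,b]$, with a constant $\tilde\mu$.

\emph{Step 3: $\alpha$ separates $z$ and $y$.} On $[0,\alpha]\times[\alpha,1]$, write
\[
|G|=\sum_{i,k\ge m-1}e_{ik}\,b_i(z)\tilde b_k(y),\qquad |G'|=\sum_{i,k\ge m-1}e'_{ik}\,b_i(z)\tilde b_k(y).
\]
By \eqref{eq:boggio}, $C_1$ is a positive combination of the products $(z(1-y))^{m+r}(y-z)^{m-1-r}$ with $0\le r<m$. Step 1 therefore gives $e_{ik}\ge0$. Since $G'$ vanishes to order $m-1$ at $\alpha$ in each variable, $e'_{ik}=0$ unless $i,k\in\{m-1,m\}$.

For $y>\alpha$, both $G(\cdot,y)$ and $G'(\cdot,y)$ are left-null, and the mirror-image property holds in $y$. By \eqref{eq:mu}, the blocks of $e$ and $e'$ indexed by $\{m-1,m\}$ are both multiples of $(1,\mu)^T(1,\tilde\mu)$. By \eqref{eq:kernel}, $e_{m-1,m-1}$ is a positive multiple of the entry of $\A^{-1}$ indexed by the two ends of the gap. So it is positive, and it follows that $\mu\ge0$. Put $\rho=e'_{m-1,m-1}/e_{m-1,m-1}\ge0$. Then $\rho|G|-|G'|$ has non-negative coefficients, so
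\begin{equation}
\label{eq:rho}
|G'(z,y)|\le\rho\,|G(z,y)|
\end{equation}
on the rectangle. Divide by $z^{m-1}$, let $z\to0$, and use \eqref{eq:U}. This extends \eqref{eq:rho} to all $z<\alpha$, and the mirror-image argument then extends it to all $y>\alpha$. Equality holds when $z<0$ and $y>1$.

It remains to compute $\rho$. It is the ratio of the entries of the two inverse matrices, for $\F'$ and for $\F$, indexed by the knots $0$ and $1$. Eliminate the knots outside $[0,1]$, and put $k_1=\kappa_j^-\ge0$, $k_2=\kappa_{j+1}\ge0$ and $\bar\alpha=1-\alpha$. The matrices for $\F$ and $\F'$ become
\[
\begin{pmatrix}k_1+m&-1\\-1&k_2+m\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}k_1+m/\alpha&-1/\alpha&0\\-1/\alpha&m/(\alpha\bar\alpha)&-1/\bar\alpha\\0&-1/\bar\alpha&k_2+m/\bar\alpha\end{pmatrix}.
\]
The upper right entries of their inverses are $1/D$ and $1/D'$, where
\[
D=k_1k_2+mk_1+mk_2+m^2-1,\qquad
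D'=mk_1k_2+\frac{m^2-\alpha}{\bar\alpha}\,k_1+\frac{m^2-\bar\alpha}{\alpha}\,k_2+\frac{m(m^2-1)}{\alpha\bar\alpha}.
\]
Term by term, $D'\ge mD$. Hence $\rho=D/D'\le1/m$.

If the two gaps adjacent to $[0,1]$ shrink, then $k_1,k_2\to\infty$ by \eqref{eq:rec}, and $\rho\to1/m$. Together with the equality case of \eqref{eq:rho}, this proves sharpness.

\emph{Step 4: $\alpha$ does not separate $z$ and $y$.} By reflection we may take $z,y<\alpha$. There both kernels have the sign $\varepsilon(z)\varepsilon(y)$, so it suffices to show that $\Delta=G-G'$ has this sign too.

The singularities of the two kernels on the diagonal cancel, so $\Delta$ is left-null in each variable. On $[0,\alpha]^2$, write $\Delta=\sum_{i,k\ge m-1}\delta_{ik}\,b_i(z)b_k(y)$. Differentiating \eqref{eq:boggio} with respect to $\ell$ gives
\[
C_1(z,y)-C_\alpha(z,y)=\frac{1}{((m-1)!)^2}\int_\alpha^1(zy)^m\big((\ell-z)(\ell-y)\big)^{m-1}\ell^{-2m}\,d\ell ,
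\]
which has non-negative coefficients by Step 1. On $[0,\alpha]$, the shape functions of $\F'$ are multiples of $b_{m-1}$ and $b_m$. So \eqref{eq:kernel} shows that $\delta_{ik}\ge0$ outside the block $\{m-1,m\}^2$.

By \eqref{eq:mu}, that block equals $\delta_{m-1,m-1}(1,\mu)^T(1,\mu)$, and $\mu\ge0$. Since $H_{\F'}\subseteq H_\F$, we have $\Delta(z,z)\ge0$. Dividing by $z^{2m-2}$ and letting $z\to0$ gives $\delta_{m-1,m-1}\ge0$. Thus $\Delta\ge0$ on $[0,\alpha]^2$.

Finally, $\varepsilon U\ge0$, as one sees by applying \eqref{eq:U} to $G(\cdot,y)$ with $\alpha<y<1$. Applying \eqref{eq:U} to $\Delta$ in each variable in turn gives $\varepsilon(z)\varepsilon(y)\Delta(z,y)\ge0$ on $[a,\alpha]^2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:burst}}
\label{app:burst}

We have $\int_0^\ell C_\ell(z,y)\,dy=(z(\ell-z))^m/(2m)!$, and a shape function has integral $\gamma h^m/(2m)!$ over an adjacent gap of length $h$. Integrating \eqref{eq:kernel} therefore gives, on the $j$-th gap,
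\begin{equation}
\label{eq:P}
(2m)!\,P_\F(t_{j-1}+h_jt)=h_j^{2m}\big(t(1-t)\big)^m+\big(h_jt(1-t)\big)^{m-1}\big((1-t)\theta_{j-1}+t\theta_j\big).
\end{equation}
Here $\theta_0,\dots,\theta_M$ are the positive numbers that solve
\begin{equation}
\label{eq:rows}
\Big(\frac{m\theta_j-\theta_{j-1}}{h_j}-h_j^m\Big)+\Big(\frac{m\theta_j-\theta_{j+1}}{h_{j+1}}-h_{j+1}^m\Big)=0,\qquad 0\le j\le M,
\end{equation}
where the first bracket is omitted for $j=0$ and the second for $j=M$. Downward induction using \eqref{eq:rec} gives, with $h=h_{j+1}$,
\begin{equation}
\label{eq:elim}
\theta_{j+1}=c_j\theta_j+c_jh(h^m+\lambda_{j+1}),\qquad
\frac{m\theta_j-\theta_{j+1}}{h}-h^m=\kappa_j\theta_j-\lambda_j .
\end{equation}
Likewise, the first bracket in \eqref{eq:rows} equals $\kappa_j^-\theta_j-\lambda_j^-$.

For $1\le j<M$, put $\ell=h_j$ and $h=h_{j+1}$. Call the knot $t_j$ \emph{movable} if
\begin{equation}
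\label{eq:movable}
\begin{cases}
h\le\frac32\,\ell\ \text{ and }\ \lambda_{j+1}\le3.8\,\ell^2, & \text{when } m=2,\\[2pt]
h^m\le3\ell^m\ \text{ and }\ \lambda_{j+1}\le6\ell^m, & \text{when } m\ge3 .
\end{cases}
\end{equation}
This condition is invariant under scaling.

\begin{lemma}
\label{lem:max}
If $P_\F$ attains its maximum in the $j$-th gap and $j<M$, then $t_j$ is movable.
\end{lemma}
\begin{proof}
Scale so that $h_j=1$. Put $R=4^m(2m)!\,W(\F)$ and $\theta=\max(\theta_{j-1},\theta_j)$. Evaluating \eqref{eq:P} at midpoints, and bounding it on the $j$-th gap, gives
\begin{equation}
\label{eq:mid}
h_i^{2m}+2h_i^{m-1}(\theta_{i-1}+\theta_i)\le R\le1+4\theta\qquad\text{for every } i .
\end{equation}

We first bound $R$. For this purpose we may reflect the knots and assume that $\theta=\theta_j$. By \eqref{eq:rows} and \eqref{eq:elim},
\begin{equation}
\label{eq:slope}
(m-1+\kappa_j)\,\theta\le1+\lambda_j .
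\end{equation}
If this knot is an end of $[a,b]$, then $\theta\le1$ and $R\le5$. Otherwise, let $\eta$ be the length of the gap beyond it, so that $\kappa_j\ge(m-1/m)/\eta$.

\emph{Case $m\ge3$.} By \eqref{eq:mid}, $R\ge1$ and $h_i^m\le\sqrt R$ for all $i$. Since $\lambda_i\le((m+1)h_{i+1}^m+\lambda_{i+1})/m$, downward induction gives $\lambda_i\le2\sqrt R$ for all $i$. Also $\eta\le R^{1/6}$ and $\theta\ge(R-1)/4$. Substituting in \eqref{eq:slope} and multiplying by $4/\sqrt R$ gives
\[
\Big(2R^{1/2}+\tfrac83R^{1/3}\Big)\Big(1-\frac1R\Big)\le8+\frac4{\sqrt R}.
\]
For $R\ge9$ the left side exceeds $10$ and the right side does not. Hence $R\le9$, so $h_i^m\le3$ and $\lambda_i\le6$ for all $i$, in either orientation. This gives \eqref{eq:movable}.

\emph{Case $m=2$.} Let $q=\sqrt{9R/5}$. We claim that $\lambda_i\le q$ for all $i$, in either orientation. We use downward induction, writing $x=h_{i+1}^2$. If $x\le q/3$, then $\lambda_i\le(3x+q)/2\le q$. Otherwise $q/3<x\le\sqrt R<5q/3$. Then \eqref{eq:rec}, \eqref{eq:elim} and \eqref{eq:mid} give
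\[
\lambda_i\le x+\frac{\theta_{i+1}}{h_{i+1}}\le\frac12\Big(x+\frac Rx\Big).
\]
The right side is convex in $x$ and equals $q$ at $x=q/3$ and at $x=5q/3$. This proves the claim.

Next we show that $\theta\le7/4$. If $\eta\le3/4$, then $\kappa_j\ge2$, and \eqref{eq:slope} gives
\[
3\le\frac{1+\sqrt{9(1+4\theta)/5}}{\theta}.
\]
The right side decreases in $\theta$ and is less than $3$ at $\theta=7/4$.

If $\eta>3/4$, we use \eqref{eq:mid} and \eqref{eq:rows} in the form
\[
\eta^4+2\eta(\theta+\theta_{j+1})\le1+4\theta,\qquad \theta+\frac{2\theta-\theta_{j+1}}{\eta}\le1+\eta^2 .
\]
The first inequality forces $\eta<2$. Eliminating $\theta_{j+1}$ gives $2(\eta^2+3\eta-2)\,\theta\le(1+\eta^2)^2$. The polynomial
\[
7(\eta^2+3\eta-2)-2(1+\eta^2)^2=-2\eta^4+3\eta^2+21\eta-16
\]
is concave on $[3/4,2]$ and positive at both ends. So again $\theta\le7/4$.

Therefore $R\le8$, and $\lambda_i\le\sqrt{72/5}<3.8$ for all $i$.

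Now return to the original orientation, and suppose that $h=h_{j+1}\ge3/2$. By \eqref{eq:mid}, $81/16+3\theta_j\le8$, so $\theta_j<1$. By \eqref{eq:rows},
\[
\tfrac{10}{3}>(2+2/h)\,\theta_j\ge1+h^2+\theta_{j-1}\ge\tfrac{13}{4}+\theta_{j-1},
\]
so $\theta_{j-1}<1$ as well. Then $R\le1+4\theta<5<h^4$, which contradicts \eqref{eq:mid}.
\end{proof}

\begin{lemma}
\label{lem:move}
If $t_j$ is movable and $t_{j-1}<z<t_j$, then $\partial P_\F(z)/\partial t_j>0$, with the other knots held fixed.
\end{lemma}
\begin{proof}
Put $t_{j-1}=0$ and $t_j=\ell$, and scale so that the derivative is taken at $\ell=1$. A dot denotes this derivative, so $\dot h=-1$. Abbreviate $c=c_j$, $\kappa=\kappa_j$, $\lambda=\lambda_j$, $\kappa^-=\kappa^-_{j-1}$ and $\lambda^-=\lambda^-_{j-1}$. Write $\theta_L=\theta_{j-1}$ and $\theta_R=\theta_j$. The numbers $\kappa^-,\lambda^-,\kappa_{j+1},\lambda_{j+1}$ do not depend on $\ell$.

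Rows $j-1$ and $j$ of \eqref{eq:rows} are
\begin{equation}
\label{eq:two}
\frac{m\theta_L-\theta_R}{\ell}-\ell^m+\kappa^-\theta_L-\lambda^-=0,\qquad
\frac{m\theta_R-\theta_L}{\ell}-\ell^m+\kappa\theta_R-\lambda=0 .
\end{equation}
Differentiating them and eliminating $\dot\theta_R$ gives
\begin{equation}
\label{eq:dot}
\big((m+\kappa^-)(m+\kappa)-1\big)\dot\theta_L=(m+\kappa)(m+m\theta_L-\theta_R)+(m+m\theta_R-\theta_L)+(\dot\lambda-\dot\kappa\theta_R).
\end{equation}
From \eqref{eq:rec} we have $\dot c=c(1-mc)/h$, and hence
\begin{align*}
h(\dot\lambda-\dot\kappa\theta_R)&=-\kappa\theta_R-m(1+c)h^m+(1-mc)\Big(\frac{c\theta_R}{h}+\lambda-h^m\Big)\\
&=-\kappa\theta_R-(m+1)h^m+(1-mc)\Big(m\Big(1+\frac1h\Big)\theta_R-\theta_L-1\Big).
\end{align*}
The second line uses $\lambda=(m+\kappa)\theta_R-\theta_L-1$ and $h\kappa=m-c$. Collecting terms, the right side of \eqref{eq:dot} equals $(m+1)\Phi/h$, where
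\[
\Phi=m-1+mh-h^m+(m-1)(1+h)\Big(\theta_L-\frac{c\theta_R}{h}\Big).
\]
Since $c\le1/m$,
\[
\frac{c\theta_R}{h}=\frac{c\,(1+\theta_L+\lambda)}{m(1+h)-c}\le\theta_L+\frac{1+\lambda}{m^2(1+h)-1},
\qquad
\lambda\le\frac{(m+1)h^m+\lambda_{j+1}}{m}.
\]
Consequently,
\[
\Phi\ge m-1+mh-h^m-\frac{(m-1)(1+h)(1+\lambda)}{m^2(1+h)-1}.
\]

If $m\ge3$, then \eqref{eq:movable} gives $\lambda\le6$ and $h^{m-1}\le3\le m$. So $\Phi\ge m-1-7/(m+1)>0$.

If $m=2$, then $\lambda\le1.5h^2+1.9$, and
\[
(4h+3)\,\Phi\ge0.1+7.1h+3.5h^2-5.5h^3 .
\]
The right side equals $1/16$ at $h=3/2$, and its quotient by $h^3$ is decreasing. So it is positive for $0<h\le3/2$.

In all cases $\dot\theta_L>0$. We now pass to the error itself. By \eqref{eq:P}, on $[0,\ell]$,
\[
(2m)!\,P_\F(z)=z^m(\ell-z)^m+\ell^{-m}z^{m-1}(\ell-z)^{m-1}\big((\ell-z)\theta_L+z\theta_R\big).
\]
Hence $(2m)!\,\dot P_\F(z)=z^{m-1}(1-z)^{m-2}Q(z)$, where $Q$ has degree at most two and $Q(1)=(m-1)\theta_R>0$. By the first equation in \eqref{eq:two}, the expansion of $(2m)!\,P_\F$ at zero begins with $\theta_Lz^{m-1}+(\kappa^-\theta_L-\lambda^-)z^m$. It follows that
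\[
Q(0)=\dot\theta_L>0,\qquad Q'(0)=(\kappa^-+m-2)\,\dot\theta_L\ge0 .
\]
If $Q$ is convex, it is non-decreasing on $[0,1]$. If it is concave, it is at least $\min(Q(0),Q(1))$ there. In both cases $Q>0$ on $[0,1]$.
\end{proof}

We can now prove the theorem. Let $\F$ attain $W_S$, and let $z\in(t_{j-1},t_j)$ be any maximum point of $P_\F$. Suppose that the evaluation point $\alpha$ of some straggler lies outside this gap. By reflection we may assume that $\alpha>t_j$, so $j<M$. The set
\[
\F^*=(\F\setminus\{t_j\})\cup\{\alpha\}
\]
also comes from $S$ stragglers among workers $1,\dots,N-2$. We show that $P_{\F^*}(z)>P_\F(z)$, which is a contradiction.

For $t_j\le\tau<t_{j+1}$, let $\F_\tau$ be $\F$ with $t_j$ replaced by $\tau$. By Lemma~\ref{lem:max}, condition \eqref{eq:movable} holds at $\tau=t_j$. It continues to hold as $\tau$ grows, because $\ell$ increases, $h$ decreases and $\lambda_{j+1}$ is unchanged. By Lemma~\ref{lem:move}, $P_{\F_\tau}(z)$ is strictly increasing in $\tau$. If $\alpha<t_{j+1}$, we take $\tau=\alpha$ and are done.

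Suppose instead that $\alpha>t_{j+1}$. Keep the knots $t_0,\dots,t_{j-1}$ fixed. By \eqref{eq:P} and the first equation in \eqref{eq:two}, the error at $z$ is then a continuous function $\Psi(\tau,\theta_R)$ of the next knot $\tau$ and its coefficient $\theta_R$. This function increases with $\theta_R$.

For $\F_\tau$ we have $(\kappa_j^-+\kappa_j)\theta_R=\lambda_j^-+\lambda_j$. As $\tau\to t_{j+1}$, the right side stays bounded and $\kappa_j\to\infty$, so $\theta_R\to0$. In $\F^*$ the next knot after $t_{j-1}$ is $t_{j+1}$, and its coefficient is positive. Therefore
\[
P_{\F^*}(z)\ge\Psi(t_{j+1},0)=\lim_{\tau\to t_{j+1}}P_{\F_\tau}(z)>P_\F(z).
\]

So all stragglers lie in the gap containing $z$, and they are consecutive. Since $z$ was any maximum point, the last assertion of the theorem follows too. \hfill$\square$

\subsection{Proofs of Corollaries~\ref{cor:exact} and~\ref{cor:cheb}}
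\label{app:cor}

By Theorem~\ref{thm:burst}, $W_S$ is the largest value of $P_\F$ on the gap left by a burst. Removing the workers strictly between $i$ and $k$ does not change $\kappa_i^-,\lambda_i^-,\kappa_k,\lambda_k$. So the two equations in Corollary~\ref{cor:exact} are \eqref{eq:two}, and the displayed polynomial is \eqref{eq:P}. Its derivative is $(t(1-t))^{m-2}$ times a cubic. This proves Corollary~\ref{cor:exact}.

For Corollary~\ref{cor:cheb}, let $h_{\max}$ be the longest gap of $\F$. At an index where $\theta_j$ is largest, one of the brackets in \eqref{eq:rows} is non-positive. Hence $\theta_j\le h_{\max}^{m+1}/(m-1)$, and \eqref{eq:P} gives
\begin{equation}
\label{eq:hm}
W(\F)\le\frac{m+3}{m-1}\cdot\frac{(h_{\max}/2)^{2m}}{(2m)!}.
\end{equation}
For Chebyshev points,
\begin{equation}
\label{eq:gap}
\alpha_{i+S+1}-\alpha_i=2\sigma\sin\frac{(2i+S+1)\pi}{2(N-1)} .
\end{equation}
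So $h_{\max}\le2\sigma$, which gives the first term of \eqref{eq:cheb}.

For the end terms, let $v$ be the column of $\A^{-1}$ indexed by $0$. Elimination from the right gives $v_0=1/\kappa_0\le mh_1/(m^2-1)$ and $v_j=c_{j-1}v_{j-1}\le v_{j-1}/m$. By \eqref{eq:kernel}, for $z$ in the $j$-th gap,
\[
|\partial_y^{m-1}G_\F(z,a)|=\frac1{m!}\sum_i\phi_i(z)v_i\le\frac{(h_j/4)^{m-1}\,v_{j-1}}{m!}.
\]
The worker at $t_j$ has index at most $S+j\le j(S+1)$. Concavity of the sine on $[0,\pi/2]$ then gives $h_j\le t_j-a\le2j^2\sigma^2$. The other end is symmetric, so \eqref{eq:cheb} holds with
\[
B_m=\max_{j\ge1}\frac{2^{2-m}\,j^{2m-2}\,m^{2-j}}{(m^2-1)\,m!}.
\]
For $m=2$ the maximum is attained at $j=3$ and equals $3/4$.

Now let $S\to\infty$ and $S/N\to0$. Then $\sigma\sim\pi S/(2N)\to0$. Consecutive evaluation points are at most $\delta=\pi/(N-1)=o(\sigma)$ apart. By Theorem~\ref{thm:burst}, we need only bound $P_\F$ on the gap left by a burst. Let $\ell\le2\sigma$ be its length.

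If this gap touches $a$ or $b$, then $h_{\max}\le\max(2\sigma^2,\delta)=o(\sigma)$, and \eqref{eq:hm} gives $W(\F)=o(\sigma^{2m})$.

Otherwise, \eqref{eq:rec} gives $\kappa\ge1/\delta$ and $\lambda\le3\delta^m$ for the outer knots on both sides. By \eqref{eq:two}, the larger of the two end coefficients is at most $\delta(\ell^m+3\delta^m)=o(\sigma^{m+1})$. By \eqref{eq:P}, the maximum of $(2m)!\,P_\F$ on the gap is $(\ell/2)^{2m}+o(\sigma^{2m})$, uniformly over such bursts.

Finally, \eqref{eq:gap} shows that a central burst has $\ell=(2-o(1))\sigma$. Hence $W_S\sim\sigma^{2m}/(2m)!$. \hfill$\square$

\end{document}
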